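# Clarke's Exact Penalty Principle for Local Minimizers Forces Contractibility in Finite Dimensional Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clarke's exact penalty principle replaces the minimization of a function $f$ of Lipschitz rank $L_f$ over a closed set $C$ by the minimization of $f+Ld_C$, with $L>L_f$, over a larger set $S$. For global minimizers the set $S$ is arbitrary. We ask which nonempty closed sets $S$ make the principle valid for local minimizers, for every $C$ and every $f$. In a finite dimensional normed space these are exactly the metrically convex sets, for scalar and vector objectives alike. Our main result is that, whatever the norm, every such set is a retract of the space and hence contractible. The conclusion persists if the principle is assumed only for $L>(1+\varepsilon_n)L_f$, where $\varepsilon_n>0$ is a nonexplicit constant depending only on the dimension $n$. The same proof shows that a complete geodesic space is contractible if it embeds in an $n$-dimensional normed space with distortion at most $1+\varepsilon_n$. The main step is a theorem on the order intervals defined by a closed convex pointed cone. In infinite dimensions contractibility can fail.

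**Key words:** Exact penalty, local minimizers, multiobjective optimization, metric convexity, order intervals, retracts

**MSC2020 subject classification:** 90C30, 90C29, 52A21, 54C15

## 1 Introduction

Let $X$ be a real normed space and let $C\subset S\subset X$. Penalization by the distance function $d_C(x):=\inf\{\|x-c\|:c\in C\}$ compares the problems

$$(P)\quad \min_{x\in C} f(x) \qquad\text{and}\qquad (P_L)\quad \min_{x\in S}\ f(x)+Ld_C(x).$$

For global solutions the comparison is settled by [7, Proposition 2.4.3] and its proof.

**Theorem 1.1 (Clarke's exact penalty principle)** *Let $C$ be nonempty and closed, let $f$ be Lipschitz of rank $L_f$ on $S$, and let $L>L_f$. Then $(P)$ and $(P_L)$ have the same global minimizers.*

Ye [20] extended this theorem to objectives with values in an ordered normed space, and Cheng and Mao [6] treated further ordering cones. Ye also pointed out that the corresponding statement for local minimizers is false without further assumptions. For instance, let $S$ be the unit circle in the Euclidean plane, $C=\{y\}$ and $f(x)=\|x+y\|$. Then the infeasible point $-y$ is a local minimizer of $(P_L)$ for every $L$.

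The known remedies impose conditions on the individual problem. Scholtes and Stöhr [19] and Ye [20, Theorem 3.2] use minimality on a ball large enough to meet $C$. Other results assume a uniform rate of descent for the penalty term; see [8] and, recently, [1]. We consider instead the abstract constraint set $S$, which plays no role in Theorem 1.1. *On which sets $S$ is that theorem true as it stands for local minimizers, and what shapes can these sets have?*

**Definition 1.1** *Let $\kappa\ge1$. A set $S$ has property $(E_\kappa)$ if $(P)$ and $(P_L)$ have the same local minimizers for every nonempty closed $C\subset S$, every $f:S\to R$ that is Lipschitz of some rank $L_f>0$, and every $L>\kappa L_f$.*

Thus $(E_1)$ is the local version of Theorem 1.1. A *metric segment* is an isometric image of a compact interval. A set $S$ is *metrically convex* if any two of its points are the ends of a metric segment in $S$. For a strictly convex norm this is ordinary convexity. For other norms it admits many nonconvex sets, such as helices and branching trees for the maximum norm.

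**Theorem 1.2 (Sets on which the local principle holds)** *For each $n\ge 1$ there is $\varepsilon_n>0$ such that the following hold for every $n$-dimensional normed space $X$ and every nonempty closed set $S\subset X$.*

*(i) $S$ has property $(E_1)$ if and only if it is metrically convex.*

*(ii) If $S$ has property $(E_\kappa)$ for some $\kappa\le1+\varepsilon_n$, then there is a continuous map $\pi:X\to S$ with*
$$\|\pi(x)-x\|\le 4\cdot8^n\,d_S(x)\qquad\forall x\in X. \tag{1}$$
*In particular $S$ is a retract of $X$ and is contractible.*

Part (i) is a short application of Ekeland's principle, and part (ii) is the main result. It says that on a closed noncontractible set, no choice of norm makes Clarke's principle valid for local minimizers. Its proof also gives a statement in metric geometry.

**Theorem 1.3 (Geodesic spaces in finite dimensional normed spaces)** *Let $(M,d)$ be a nonempty complete geodesic metric space and let $X$ be an $n$-dimensional normed space. Suppose that a map $E:M\to X$ satisfies*
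$$\|E(p)-E(q)\|\le d(p,q)\le(1+\varepsilon_n)\|E(p)-E(q)\|\qquad\forall p,q\in M.$$
*Then $M$ is contractible. If $E$ preserves distances, then every open ball of $M$ is contractible as well.*

The closest earlier results concern special norms. For the $\ell_1$ norm, metric convexity means that any two points are joined by a path that is monotone in each coordinate. Buhovsky, Solan and Solan [4] proved that closed sets, and also open sets, with this property are contractible. Brown [3] had obtained connectivity in all degrees for the related closed Menger-connected sets of approximation theory; see also Alimov [2]. In these classes a fixed separating family of linear functionals is monotone along the connecting paths. For the maximum norm on $R^3$ there may already be no nonzero functional of this kind (Example 3.1). For planar sets and their relation to nonexpansive maps, see Gruber [15].

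For the Euclidean norm, a compact set of distortion less than $\pi/(2\sqrt2)$ is contractible [14, Section 1.14 and Appendix A]. We do not improve this Euclidean constant. Theorem 1.3 provides a gap for all norms at once, and such a gap must tend to zero with the dimension (Example 5.1). We have not found the contractibility statement for general norms in the literature, even for maps that preserve distances.

One cannot simply contract $S$ along metric segments, because they cannot always be chosen continuously (Example 3.2). We work instead with the set of all points of $S$ lying metrically between two given points. This set is an order interval for the cone over a face of the unit ball. We fix one monotone path through the interval and match each point $p$ of the interval with a point of the path whose difference from $p$ lies on the boundary of the cone. The smaller interval between these two points belongs to a face of lower dimension, which permits an induction.

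We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $a_+:=\max\{a,0\}$. The dimension of a cone is that of its linear span. All homotopies and paths are continuous.

## 2 Preliminaries

### 2.1 Preliminary results for cell-like sets

In this subsection $X$ is finite dimensional. For $A\subset U\subset X$ we say that $A$ *contracts in* $U$ if the inclusion $A\to U$ is homotopic to a constant map. In that case every continuous map from the boundary of a closed cell into $A$ extends to a continuous map from the cell into $U$.

**Definition 2.1 (Cell-like sets)** *A nonempty compact set $A\subset X$ is cell-like if it contracts in every open set that contains it.*

The next two lemmas are standard in the theory of cell-like maps; compare [17] and [13]. We include proofs of the forms that we use.

**Lemma 2.1** *If $A$ is cell-like and $U\supset A$ is open, then some open set $V\supset A$ contracts in $U$.*

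**Proof.** Let $H:A\times[0,1]\to U$ be a homotopy from the inclusion to a constant $c$. By Tietze's theorem $H$ extends to a continuous map $X\times[0,1]\to X$ with $H(x,0)=x$ and $H(x,1)=c$ for all $x$. Take $V:=\{x:H(\{x\}\times[0,1])\subset U\}$. ■

**Lemma 2.2** *Let $P$ be a nonempty compact subset of a finite dimensional normed space $Z$. Let $\Phi:P\rightrightarrows X$ have compact graph and cell-like values. Let $g_0,g_1:Z\to X$ be continuous, with $g_0(p),g_1(p)\in\Phi(p)$ for all $p\in P$. Then for every open set $U\supset\Phi(P)$ there is a neighborhood $P'$ of $P$ on which $g_0$ and $g_1$ are homotopic as maps into $U$.*

**Proof.** For $p\in P$ and $\delta>0$ put
$$N(p,\delta):=\Phi(P\cap B(p,\delta))+B(0,\delta).$$
We claim that for every $\varepsilon>0$ there is $\delta>0$ such that $N(p,2\delta)$ contracts in $N(p,\varepsilon)$ for all $p\in P$. Otherwise there are counterexamples $(p_j,\delta_j)$ with $\delta_j\to0$ and $p_j\to p\in P$. By Lemma 2.1 some open $V\supset\Phi(p)$ contracts in $\Phi(p)+B(0,\varepsilon)$. Since the graph of $\Phi$ is compact, $N(p_j,2\delta_j)\subset V$ for large $j$. Also $\Phi(p)+B(0,\varepsilon)\subset N(p_j,\varepsilon)$ for large $j$. This contradiction proves the claim.

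Let $m:=\dim Z$. Choose $\delta_{m+1}>0$ with $\Phi(P)+B(0,\delta_{m+1})\subset U$. By the claim, choose successively $\delta_{m+1}\ge\delta_m\ge\dots\ge\delta_0>0$ so that
$$N(p,2\delta_k)\ \text{ contracts in }\ N(p,\delta_{k+1})\qquad\forall p\in P,\ 0\le k\le m. \tag{2}$$
Take $\eta\in(0,\delta_0/2]$ such that $\|g_i(z)-g_i(p)\|<\delta_0$ for $i=0,1$ whenever $p\in P$ and $\|z-p\|\le\eta$.

Triangulate $Z$, locally finitely, by simplices of diameter at most $\eta$. The closed $m$-simplices that meet $P$ form a finite complex whose union $P'$ is a neighborhood of $P$. For each simplex $\sigma$ of this complex, of any dimension, choose $p_\sigma\in P$ within distance $\eta$ of every point of $\sigma$. Then $g_i(\sigma)\subset N(p_\sigma,\delta_0)$, and $\|p_\tau-p_\sigma\|\le\delta_0$ for every face $\tau$ of $\sigma$.

Set $H(\cdot,i):=g_i$ for $i=0,1$. By induction on $k=\dim\sigma$, we extend $H$ over $\sigma\times[0,1]$ with values in $N(p_\sigma,\delta_{k+1})$. On the boundary of this cell $H$ is already defined. Its values there lie in $N(p_\sigma,\delta_0)$ or in $N(p_\tau,\delta_k)$ for a facet $\tau$ of $\sigma$. All these sets are contained in $N(p_\sigma,2\delta_k)$, so (2) gives the extension. The resulting homotopy takes its values in $U$. ■

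### 2.2 Preliminary results for vector objectives and midpoints

We use the conventions of [20]. Let $K$ be a convex pointed cone in a normed space $W$. Write $a\preceq b$ if $a-b\in K$, and $a\prec b$ if in addition $a\ne b$. A map $f:S\to W$ is *$K$-Lipschitz* of rank $L_f>0$, with respect to a unit vector $e\in-K$, if
$$f(x')\preceq f(x'')+L_f\|x'-x''\|e\qquad\forall x',x''\in S.$$
A point $\bar x\in C$ is a *local $K$-minimizer* of $f$ on $C$ if no $x\in C$ near $\bar x$ satisfies $f(x)\prec f(\bar x)$. The relation $\preceq$ is transitive, a chain with one strict step is strict, and $\alpha e\prec\beta e$ whenever $\alpha<\beta$.

**Definition 2.2 (Approximate midpoints)** *A set $S$ has $\kappa$-midpoints if for all $x,y\in S$ there is $z\in S$ with*
$$\max\{\|z-x\|,\|z-y\|\}\le\frac\kappa2\|x-y\|.$$

A closed subset of a Banach space with $1$-midpoints is metrically convex. Indeed, repeated bisection defines a metric segment at the dyadic parameters, and completeness extends it; see [5, Section 2.4].

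## 3 Local exact penalization for the distance function

We first express property $(E_\kappa)$ in terms of $S$ alone. The argument is the usual passage between descent rates and error bounds by means of Ekeland's principle; compare [9, Lemma 2.5] and [8].

**Theorem 3.1 (Characterization of local exactness)** *Let $S$ be a nonempty closed subset of a Banach space and let $\kappa\ge1$. The following are equivalent.*

*(i) For all $W,K$ as in Section 2.2, every nonempty closed $C\subset S$, every $f:S\to W$ that is $K$-Lipschitz of rank $L_f$ with respect to $e$, and every $L>\kappa L_f$, the local $K$-minimizers of $f+Ld_Ce$ on $S$ are exactly those of $f$ on $C$.*

*(ii) $S$ has property $(E_\kappa)$.*

*(iii) For distinct $z,y\in S$ and $L>\kappa$, the point $z$ is never a local minimizer of $\|\cdot-z\|+L\|\cdot-y\|$ on $S$.*

*(iv) For all $x,y\in S$ and $0\le r\le\|x-y\|$,*
$$d_{S\cap\bar B(y,r)}(x)\le\kappa(\|x-y\|-r).$$

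**Proof.** For (i)⇒(ii) take $W=R$, $K=(-\infty,0]$ and $e=1$. For (ii)⇒(iii) take $C=\{y\}$ and $f=\|\cdot-z\|$.

(iii)⇒(iv). Let $L>\kappa$ and $\psi:=L(\|\cdot-y\|-r)_+$. This function is continuous and nonnegative on the complete space $S$. Ekeland's principle [11] gives $z\in S$ such that
$$\psi(z)+\|z-x\|\le\psi(x)$$
and $z$ minimizes $\psi+\|\cdot-z\|$ on $S$. If $\|z-y\|>r$, then $\psi=L\|\cdot-y\|-Lr$ near $z$, contrary to (iii). Hence $z\in S\cap\bar B(y,r)$ and $\|z-x\|\le L(\|x-y\|-r)$. Now let $L\downarrow\kappa$.

(iv)⇒(i). Let $\bar x\in S\setminus C$, so that $d:=d_C(\bar x)>0$. Fix $\kappa'\in(\kappa,L/L_f)$. For $t\in(0,d)$ choose $y\in C$ with
$$\kappa(\|\bar x-y\|-d+t)<\kappa't.$$
By (iv) with $r=d-t$, there is $z\in S$ with $\|z-y\|\le d-t$ and $\|z-\bar x\|<\kappa't$. Therefore
$$f(z)+Ld_C(z)e\preceq f(\bar x)+(L_f\kappa't+Ld-Lt)e\prec f(\bar x)+Ld_C(\bar x)e.$$
Since $t$ is arbitrarily small, $\bar x$ is not a local $K$-minimizer of the penalty function. Thus every local $K$-minimizer of the penalty function lies in $C$, and it is then a local $K$-minimizer of $f$ on $C$.

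The other inclusion is the closed case of [20, Theorem 3.2(i)], and its proof is short. Suppose that no point $c\in C\cap\bar B(\bar x,\varepsilon)$ satisfies $f(c)\prec f(\bar x)$, where $\bar x\in C$. Let $z\in S\cap\bar B(\bar x,\varepsilon/3)$. Since $C$ is closed and $L>L_f$, there is $c\in C$ with $\|c-z\|\le\min\{2,L/L_f\}\,d_C(z)$. Then $c\in\bar B(\bar x,\varepsilon)$ and $f(c)\preceq f(z)+Ld_C(z)e$. Hence $f(z)+Ld_C(z)e\prec f(\bar x)$ is impossible. ■

**Corollary 3.1** *Every nonempty closed metrically convex subset of a Banach space has property $(E_1)$. In finite dimensions, a nonempty closed set with property $(E_\kappa)$ has $\kappa$-midpoints. In particular Theorem 1.2(i) holds.*

**Proof.** A metric segment from $x$ to $y$ gives Theorem 3.1(iv) with $\kappa=1$. In finite dimensions the distance in Theorem 3.1(iv) is attained, and $r=\|x-y\|/2$ gives a $\kappa$-midpoint. ■

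**Remark 3.1** The set $C$ has to be closed, even for global minimizers. If $S=R$, $C=(0,1)$ and $f(x)=x$, then the infeasible point $0$ minimizes $f+Ld_C$ for every $L>1$. This assumption is therefore also needed in the converse part of [20, Theorem 1.2].

**Example 3.1** Give $R^3$ the maximum norm. The helix $\{(t,\cos t,\sin t):t\in R\}$ is isometric to a line and so has property $(E_1)$. One of its coordinate projections is a circle, and its section by the plane $x_2=0$ is infinite and discrete. Thus neither projections nor sections preserve the property.

The union of the four main diagonals of $[-1,1]^3$ also has property $(E_1)$, because $\|sv-tw\|=s+t$ for distinct vertices $v,w$ and $s,t\in[0,1]$. A nonzero linear functional vanishes on at most two diagonals, so it is positive at two distinct vertices. It is not monotone on the unique arc that joins them in the set.

**Example 3.2** Give $R^3$ the $\ell_1$ norm. Let $\Gamma_-$ and $\Gamma_+$ be the two arcs of the boundary of $[0,1]^2$ from $(0,0)$ to $(1,1)$, and let
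$$S:=(\Gamma_-\times[-1,0])\cup([0,1]^2\times\{0\})\cup(\Gamma_+\times[0,1]).$$
Any two points of $S$ are joined by a coordinatewise monotone path, so $S$ is metrically convex. For $t\ne0$ the metric segment from $(0,0,t)$ to $(1,1,t)$ is unique, and it jumps as $t$ changes sign.

## 4 Order intervals and metric intervals

In this section $X$ is finite dimensional and $S\subset X$ is nonempty and closed.

**Definition 4.1** *Let $Q\subset X$ be a closed convex pointed cone. A path $\gamma:[0,1]\to S$ is $Q$-monotone if $\gamma(t)-\gamma(s)\in Q$ whenever $s\le t$. The set $S$ is $Q$-connected if for all $x,y\in S$ with $y-x\in Q$ there is a $Q$-monotone path in $S$ from $x$ to $y$. For such $x,y$ we put*
$$[x,y]_Q:=S\cap(x+Q)\cap(y-Q).$$

Nothing is required of incomparable pairs. The set $[x,y]_Q$ is compact, because the closed convex set $(x+Q)\cap(y-Q)$ has recession cone $Q\cap(-Q)=\{0\}$.

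**Theorem 4.1 (Order intervals are cell-like)** *Let $Q\subset X$ be a closed convex pointed cone and let $S$ be $Q$-connected. Then $[x,y]_Q$ is cell-like for all $x,y\in S$ with $y-x\in Q$.*

**Proof.** We use induction on $\dim Q$. If $\dim Q=0$, every interval is a point. Let $\dim Q\ge1$, let $Y$ be the span of $Q$, and let $\partial Q$ be the boundary of $Q$ in $Y$.

*Step 1. The interval $[p,q]_Q$ is cell-like if $p,q\in S$ and $q-p\in\partial Q$.*

There is a nonzero linear functional $\ell$ on $Y$ with $\ell\ge0$ on $Q$ and $\ell(q-p)=0$. The cone $F:=Q\cap\ker\ell$ is closed, convex and pointed, it has smaller dimension than $Q$, and
$$a,b\in Q,\quad a+b\in F\quad\Longrightarrow\quad a,b\in F. \tag{3}$$
By (3), $[p,q]_Q=[p,q]_F$. Moreover $S$ is $F$-connected. Indeed, let $x',y'\in S$ with $y'-x'\in F$, and let $\gamma$ be a $Q$-monotone path from $x'$ to $y'$. For $s\le t$ apply (3) to
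$$a=\gamma(t)-\gamma(s),\qquad b=(y'-\gamma(t))+(\gamma(s)-x').$$
This shows that $\gamma$ is $F$-monotone. Step 1 now follows from the induction hypothesis.

*Step 2. A family of such intervals.*

Let $I:=[x,y]_Q$ be an arbitrary interval. Fix a $Q$-monotone path $\gamma$ in $S$ from $x$ to $y$. It lies in $I$, and we extend it to $R$ by constants. Choose $v$ in the interior of $Q$ relative to $Y$, and define
$$\varphi(z):=\max\{s\in R:z-sv\in Q\},\qquad z\in Y.$$
Up to sign, this is the scalarization function of [12]. The set of admissible $s$ is closed. It is nonempty because $v$ is an interior point, and bounded above because $Q$ is closed and $-v\notin Q$. Thus $\varphi$ is finite and concave, hence continuous. Furthermore
$$\varphi(0)=0,\qquad \varphi(z+a)\ge\varphi(z)\quad\forall a\in Q,\qquad \varphi(z)=0\ \Longrightarrow\ z\in\partial Q.$$
Consequently $\theta(p,t):=\varphi(p-\gamma(t))$ is continuous on $I\times[0,1]$ and nonincreasing in $t$, and
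$$\theta(p,0)\ge0\ge\theta(p,1)\qquad\forall p\in I. \tag{4}$$
Put
$$P:=\{(p,t)\in I\times[0,1]:\theta(p,t)=0\},\qquad \Phi(p,t):=[\gamma(t),p]_Q\quad\text{for }(p,t)\in P.$$
The set $P$ is nonempty and compact. The values of $\Phi$ lie in $I$ and its graph is closed, so the graph is compact. By Step 1 the values are cell-like. The maps $g_0(p,t):=p$ and $g_1(p,t):=\gamma(t)$ are continuous on $X\times R$, and both are selections of $\Phi$ on $P$.

*Step 3. Contraction of $I$.*

Let $U\supset I$ be open. By Lemma 2.2, the maps $g_0$ and $g_1$ are homotopic in $U$ on some neighborhood $P'$ of $P$. By compactness there is $\eta>0$ such that
$$\{(p,t)\in I\times[0,1]:|\theta(p,t)|\le\eta\}\subset P'.$$
For $p\in I$ the function $t\mapsto\theta(p,t)-\eta t$ is continuous and strictly decreasing. By (4) it has exactly one zero $t(p)\in[0,1]$. The map $p\mapsto t(p)$ has closed graph and values in a compact interval, so it is continuous. Also $(p,t(p))\in P'$ for all $p\in I$.

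Compose the homotopy with $p\mapsto(p,t(p))$. It follows that the inclusion $I\to U$ is homotopic in $U$ to the map $p\mapsto\gamma(t(p))$. This map is homotopic in $I$ to the constant $x$, through the maps $p\mapsto\gamma(st(p))$ with $0\le s\le1$. Hence $I$ contracts in $U$. ■

**Remark 4.1** If $Q$ is the Lorentz cone and $\gamma$ is the world line of an observer, the equation $\theta(p,t)=0$ defines the retarded time of the event $p$. The proof moves each point back to $\gamma$ along a light ray. For a general cone, intervals of proper faces take the place of light rays.

**Theorem 4.2 (Metric intervals and balls are cell-like)** *Let $S$ be metrically convex and let $y\in S$.*

*(i) For every $x\in S$ the set*
$$I(x,y):=\{p\in S:\|x-p\|+\|p-y\|=\|x-y\|\}$$
*is cell-like.*

*(ii) For every $r>0$ the set $S\cap\bar B(y,r)$ is cell-like.*

**Proof.** (i) We may assume $x\ne y$. Choose a linear functional $\ell$ of norm one with $\ell(y-x)=\|y-x\|$, and put
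$$Q:=\{z\in X:\|z\|\le\ell(z)\}.$$
This is a closed convex pointed cone, on which the norm agrees with $\ell$. If $z_1+\dots+z_k\in Q$, then
$$\sum_i\|z_i\|-\Big\|\sum_iz_i\Big\|=\sum_i\big(\|z_i\|-\ell(z_i)\big).$$
Every term on the right is nonnegative, so the left side vanishes exactly when all $z_i$ lie in $Q$.

With $k=2$ this gives $I(x,y)=[x,y]_Q$. With $k=3$ it shows that every metric segment from $p$ to $q$ with $q-p\in Q$ is $Q$-monotone. Hence $S$ is $Q$-connected, and Theorem 4.1 applies.

(ii) Let $A:=S\cap\bar B(y,r)$. The mapping $p\mapsto I(p,y)$ on $A$ has compact graph, and its values are cell-like subsets of $A$. The identity and the constant $y$ are selections of it. By Lemma 2.2, $A$ contracts in every open set that contains it. ■

## 5 Contractibility of the abstract constraint set

A cell-like set need not be contractible, since the homotopies in Definition 2.1 may leave the set. We overcome this by making Theorem 4.2 uniform over all sets, norms and scales. The same step lets us replace exact midpoints by approximate ones. For $y\in S$ put
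$$T(y,r,s):=\{x\in X:\|x-y\|\le r,\ d_S(x)\le s\}.$$

**Lemma 5.1** *For every $n\ge1$ and $\varepsilon\in(0,1]$ there is $\delta=\delta(n,\varepsilon)\in(0,1]$ with the following property. If $S$ is a nonempty closed subset of an $n$-dimensional normed space and has $(1+\delta)$-midpoints, then $T(y,r,\delta r)$ contracts in $T(y,2r,\varepsilon r)$ for all $y\in S$ and $r>0$.*

**Proof.** Suppose that for each $j$ the assertion with $\delta=1/j$ fails for some set $S_j$. After a translation and a dilation we may assume $y=0$ and $r=1$. Using an Auerbach basis, we identify the $j$th space with $R^n$ under a norm satisfying $|x|_\infty\le\|x\|_j\le|x|_1$.

By the Arzelà–Ascoli theorem, a subsequence of these norms converges to a norm $\|\cdot\|$, uniformly on bounded sets. Since $0\in S_j$, a further subsequence of the sets $S_j$ converges in the Painlevé–Kuratowski sense to a closed set $S\ni0$ [18, Theorem 4.18]. Let $d_j$ be the distance to $S_j$ in the norm $\|\cdot\|_j$. Then $d_j\to d_S$ pointwise, and by equicontinuity the convergence is uniform on bounded sets.

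Given $x,x'\in S$, choose points of $S_j$ converging to them. Their $(1+1/j)$-midpoints form a bounded sequence, and any cluster point is a $1$-midpoint of $x$ and $x'$ in $S$. Hence $S$ is metrically convex. By Theorem 4.2 the set $A:=S\cap\bar B(0,1)$ is cell-like. By Lemma 2.1 some open $V\supset A$ contracts in $U:=A+B(0,\varepsilon/2)$.

On $U$ we have $\|x\|<3/2$ and $d_S(x)<\varepsilon/2$. Therefore, for large $j$,
$$U\subset\{x:\|x\|_j\le2,\ d_j(x)\le\varepsilon\}.$$
The sets $\{x:\|x\|_j\le1,\ d_j(x)\le1/j\}$ are uniformly bounded, and every cluster point of a sequence chosen from them lies in $A$. They are therefore contained in $V$ for large $j$. For such $j$ the required contraction exists, contrary to the choice of $S_j$. ■

The next proof starts with the classical extension over the skeleta of the complement of a closed set; compare [10]. Here the extension only halves the distance to $S$, and the retraction is obtained by iteration.

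**Theorem 5.1 (Retraction onto sets with approximate midpoints)** *For every $n\ge1$ there is $\varepsilon_n>0$ with the following property. If $S$ is a nonempty closed subset of an $n$-dimensional normed space $X$ and has $(1+\varepsilon_n)$-midpoints, then there is a continuous map $\pi:X\to S$ satisfying (1).*

**Proof.** Using Lemma 5.1, define
$$b_n:=\tfrac14,\qquad b_{k-1}:=\delta(n,8^{-n}b_k)\quad(k=n,\dots,1),\qquad \varepsilon_n:=\min\{b_0,\dots,b_{n-1}\}.$$
We may assume $S\ne X$. By subdividing a Whitney decomposition, choose a locally finite triangulation of the open set $X\setminus S$ such that $\operatorname{diam}\sigma\le\min_\sigma d_S$ for every simplex $\sigma$. Put $\rho_\sigma:=\max_\sigma d_S$. Then $\rho_\tau\le\rho_\sigma$ for every face $\tau$ of $\sigma$, and
$$\operatorname{diam}\sigma\le\rho_\sigma\le2d_S(x)\qquad\forall x\in\sigma. \tag{5}$$

We construct a continuous map $g:X\setminus S\to X$ such that, on each $k$-simplex $\sigma$,
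$$\|g(x)-x\|\le8^k\rho_\sigma,\qquad d_S(g(x))\le b_k\rho_\sigma. \tag{6}$$
Send each vertex to a nearest point of $S$. This gives (6) for $k=0$.

Let $\sigma$ be a $k$-simplex with $k\ge1$, and suppose that $g$ has been constructed on the $(k-1)$-skeleton. Choose a vertex $v$ of $\sigma$ and put
$$y:=g(v)\in S,\qquad r:=(8^{k-1}+2)\rho_\sigma .$$
Then $\rho_\sigma\le r\le8^n\rho_\sigma$, and $\|x-y\|\le2\rho_\sigma$ for all $x\in\sigma$. By (6) for the facets of $\sigma$,
$$g(\partial\sigma)\subset T(y,r,b_{k-1}r).$$
By Lemma 5.1, $g$ extends over $\sigma$ with values in $T(y,2r,8^{-n}b_kr)$. For $x\in\sigma$ we then have $d_S(g(x))\le b_k\rho_\sigma$ and
$$\|g(x)-x\|\le2r+2\rho_\sigma=(2\cdot8^{k-1}+6)\rho_\sigma\le8^k\rho_\sigma.$$
This completes the construction.

Set $g(x):=x$ for $x\in S$. Every point of $X\setminus S$ lies in an $n$-simplex, so (5) and (6) give
$$\|g(x)-x\|\le2\cdot8^nd_S(x),\qquad d_S(g(x))\le\tfrac12d_S(x)\qquad\forall x\in X. \tag{7}$$
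The first inequality shows that $g$ is also continuous at the points of $S$. By (7) the iterates of $g$ satisfy
$$\|g^{j+1}(x)-g^j(x)\|\le2\cdot8^n\,2^{-j}d_S(x),\qquad d_S(g^j(x))\le2^{-j}d_S(x).$$
They therefore converge, uniformly on bounded sets, to a continuous map $\pi:X\to S$. Summing over $j\ge0$ gives (1). ■

**Proof of Theorem 1.2.** Part (i) is contained in Corollary 3.1. In part (ii), $S$ has $(1+\varepsilon_n)$-midpoints by the same corollary, so Theorem 5.1 provides $\pi$. By (1), $\pi$ is the identity on $S$. For any $y\in S$, the map $(x,t)\mapsto\pi((1-t)x+ty)$ contracts $S$ to $y$. ■

**Proof of Theorem 1.3.** The map $E$ is a homeomorphism onto $S:=E(M)$, and $S$ is closed because $M$ is complete. Midpoints in $M$ are mapped to $(1+\varepsilon_n)$-midpoints in $S$. By Theorem 5.1 there is a retraction $\pi:X\to S$, so $M$ is contractible.

Now let $E$ preserve distances, so that $S$ is metrically convex. Let $G:=S\cap B(y,r)$ with $y\in S$ and $r>0$. The set $\pi^{-1}(G)$ is open in $X$ and retracts onto $G$. Any continuous map from a sphere into $G$ has its image in $A:=S\cap\bar B(y,r')$ for some $r'\in(0,r)$. By Theorem 4.2, $A$ contracts in $\pi^{-1}(G)$, and composing with $\pi$ shows that it contracts in $G$. Hence $G$ is path connected and all its homotopy groups vanish.

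As a retract of an open subset of $X$, the set $G$ has the homotopy type of a CW complex [16, Proposition A.11]. By Whitehead's theorem it is contractible. ■

**Corollary 5.1** *Let $S$ be a nonempty closed subset of an $n$-dimensional normed space.*

*(i) If $S$ is not contractible, then there are distinct $z,y\in S$ and $L>1+\varepsilon_n$ such that $z$ is an infeasible local minimizer of $(P_L)$ for $C=\{y\}$ and the convex objective $f=\|\cdot-z\|$ of rank one.*

*(ii) If $S$ is compact and has property $(E_{1+\varepsilon_n})$, then every continuous map $h:S\to S$ has a fixed point.*

**Proof.** Part (i) follows from Theorem 1.2(ii) and Theorem 3.1(iii). For (ii), apply Brouwer's theorem to $h\circ\pi$ on a closed ball containing $S$. ■

The last two examples show how the results depend on the dimension.

**Example 5.1** Give $R^n$, $n\ge2$, the $\ell_1$ norm. Start at the origin, raise the coordinates from $0$ to $1$ one after another, and then lower them in the same order. This traces a simple closed curve of length $2n$.

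An arc of length at most $n-1$ is monotone in every coordinate, so its length equals the distance between its ends. An arc of length between $n-1$ and $n$ is either monotone or changes $n-1$ coordinates by a full unit. In both cases its ends are at distance at least $n-1$. Thus a circle with its length metric embeds with distortion at most $n/(n-1)$. Any constant valid in Theorem 1.3 or Theorem 5.1 therefore satisfies $\varepsilon_n<1/(n-1)$.

**Example 5.2** By the Banach–Mazur theorem, every compact metric space embeds isometrically in $C[0,1]$. By Corollary 3.1, the image of a compact geodesic space has property $(E_1)$. In this Banach space the local principle therefore holds on homeomorphic copies of all finite connected polyhedra, so Theorem 1.2(ii) does not extend to general Banach spaces.

**Remark 5.1** The constant $\varepsilon_n$ comes from the compactness argument in Lemma 5.1, and we give no explicit lower bound for it. Example 5.1 concerns approximate midpoints and distortion. It does not decide whether the constant in Theorem 1.2(ii), where the stronger property $(E_\kappa)$ is assumed, can be chosen independently of $n$.

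## References

[1] M.E. Abbasov, *The unified separation condition: a geometric constraint qualification for smooth and nonsmooth optimization*, arXiv:2609.16981, 2026.

[2] A.R. Alimov, *Monotone path-connectedness and solarity of Menger-connected sets in Banach spaces*, Izv. Math. **78**(2014), pp. 641-655.

[3] A.L. Brown, *Suns in normed linear spaces which are finite dimensional*, Math. Ann. **279**(1987), pp. 87-101.

[4] L. Buhovsky, E. Solan and O.N. Solan, *Monovex sets*, arXiv:1609.08844, 2016.

[5] D. Burago, Yu. Burago and S. Ivanov, *A Course in Metric Geometry*, American Mathematical Society, Providence, 2001.

[6] L. Cheng and W. Mao, *Theory of generating spaces of convex sets and their applications to solvability of convex programs in Banach spaces*, arXiv:2210.09596, 2022.

[7] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley-Interscience, New York, 1983.

[8] M.V. Dolgopolik, *A unifying theory of exactness of linear penalty functions*, Optimization **65**(2016), pp. 1167-1202.

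[9] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, *Curves of descent*, arXiv:1212.1231, 2012.

[10] J. Dugundji, *Absolute neighborhood retracts and local connectedness in arbitrary metric spaces*, Compositio Math. **13**(1958), pp. 229-246.

[11] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47**(1974), pp. 324-353.

[12] C. Gerth and P. Weidner, *Nonconvex separation theorems and some applications in vector optimization*, J. Optim. Theory Appl. **67**(1990), pp. 297-320.

[13] L. Górniewicz, A. Granas and W. Kryszewski, *On the homotopy method in the fixed point index theory of multi-valued mappings of compact absolute neighborhood retracts*, J. Math. Anal. Appl. **161**(1991), pp. 457-473.

[14] M. Gromov, *Metric Structures for Riemannian and Non-Riemannian Spaces*, Birkhäuser, Boston, 1999.

[15] P.M. Gruber, *Fixpunktmengen von Kontraktionen in endlichdimensionalen normierten Räumen*, Geom. Dedicata **4**(1975), pp. 179-198.

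[16] A. Hatcher, *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.

[17] R.C. Lacher, *Cell-like mappings and their generalizations*, Bull. Amer. Math. Soc. **83**(1977), pp. 495-552.

[18] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[19] S. Scholtes and M. Stöhr, *Exact penalization of mathematical programs with equilibrium constraints*, SIAM J. Control Optim. **37**(1999), pp. 617-652.

[20] J.J. Ye, *The exact penalty principle*, Nonlinear Anal. **75**(2012), pp. 1642-1654. Statement numbers refer to the preprint of March 15, 2011.
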